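\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\lms}{\{\!\!\{}
\newcommand{\rms}{\}\!\!\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\WL}{\mathrm{WL}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sig}{sig}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Exact Generalization Limit of Graph Neural Networks\\ in Identity Effects Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An identity effect is a rule that depends only on which components of an object are equal. D'Inverno, Brugiapaglia and Ravanelli stated that Graph Neural Networks (GNNs) trained by stochastic gradient descent cannot extend such a rule to unseen, orthogonally encoded letters. We show that this statement is incorrect and replace it by an exact characterization. For Gaussian initialization, any depth of at least two and any task made of finitely many equality patterns on graphs, we determine the best achievable error on unseen letters. It is the Bayes error of a Weisfeiler--Lehman test that sees the input of the first layer only up to an isometry. The lower bound holds at every width, and ReLU networks with all layers trained approach it. Consequently, GNNs can learn all the identity effects they can express if and only if the initial variance of the first-layer update weights is not an integer multiple of that of the aggregation weights. With equal variances, an identity effect on a ten-node graph cannot be learned better than chance. In contrast, wide GNNs learn the identity effect on two-letter words from five training letters.
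\end{abstract}

\section{Introduction}\label{sec:intro}

Graph Neural Networks (GNNs) \cite{scarselli} compute representations of structured data by passing messages along edges. What they can represent is well understood: they separate the same graphs as the first order Weisfeiler--Lehman (1--WL) test \cite{morris,xu}. Random node features increase this power \cite{abboud,sato}, and recent work studies GNNs whose output must not depend on the choice of node identifiers \cite{bechler,soeteman}. The theorems in these works concern the existence of suitable weights. They do not say what a trained network does with node labels it has never met.

\emph{Identity effects} are a classical probe of this kind of generalization \cite{marcus}. A learner is told that $\mathsf{AA}$ and $\mathsf{BB}$ are well formed and that $\mathsf{AB}$ is not, and is then asked about $\mathsf{YY}$ and $\mathsf{YZ}$. With orthogonal encodings, multilayer perceptrons and recurrent networks trained by Stochastic Gradient Descent (SGD) give the two new words the same rating in distribution \cite{blt}; see \cite{tong} for positive results with random encodings. Boix-Adser\`a et al.\ \cite{boix} proved that wide transformers with a trained last layer learn \emph{template tasks}, which include this one. Guan and Bradic \cite{guan} obtained guarantees for kernel logistic regression on such tasks, assuming that the kernel is nondegenerate on the templates.

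For GNNs, the closest work is that of D'Inverno, Brugiapaglia and Ravanelli \cite{dbr}. Their Theorem~3.1 asserts an invariance property of trained GNNs on two-node graphs, and their Theorem~3.3 deduces that $\mathsf{YY}$ and $\mathsf{YZ}$ have the same rating in distribution.\footnote{Statements and numbering refer to the arXiv version of \cite{dbr}.} They ask whether their sufficient conditions are necessary. As we shall see, both statements fail on this very pair of words, because the two nodes share their weights. The basic question is therefore open: \emph{which identity effects can a trained GNN extend to unseen letters?} We answer it as follows.

\begin{itemize}
\item[(i)] We prove an invariance theorem for arbitrary graphs and features (Theorem~\ref{th:inv}). It allows nonsmooth activations, momentum and weight decay, as well as Adam in the case of one-hot encodings. Corollary~\ref{cor:twonode} determines exactly when the conclusion of \cite[Theorem~3.1]{dbr} holds under Gaussian initialization.
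\item[(ii)] This invariance is the only obstruction. It gives a lower bound on the error on unseen letters (Theorem~\ref{th:lower}), and at every depth $T\ge2$ ReLU GNNs trained by SGD come arbitrarily close to that bound (Theorem~\ref{th:upper}).
\item[(iii)] Let $\rho$ be the ratio between the initial variances of the aggregation and update weights of the first layer. All expressible identity effects are learnable if and only if $\rho\notin\{1,\frac12,\frac13,\dots\}$ (Corollary~\ref{cor:exact}). For each exceptional value, including the usual $\rho=1$, we construct one that no GNN learns better than chance (Theorem~\ref{th:blind}).
\item[(iv)] On two-letter words, a wide ReLU GNN trained by gradient descent classifies all words correctly as soon as it is trained on five letters, and this threshold is sharp for that network (Theorem~\ref{th:words}).
\end{itemize}

Definitions are collected in \S\ref{sec:notation}. The general theory is developed in \S\ref{sec:theory}, two-letter words are treated in \S\ref{sec:words}, and \S\ref{sec:concl} lists some open problems.

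\section{Notation and background}\label{sec:notation}

\subsection{Graph theory basics}

An input is a finite undirected graph $x=(V,E,\alpha)$ with node features $\alpha_v\in\R^d$, adjacency matrix $A$ and neighborhoods $\Nb_v$. Multisets are written $\lms\cdot\rms$, and $|\cdot|$ is the Euclidean norm. An \emph{orthogonal encoding} assigns orthonormal vectors $e_{\mathsf a}\in\R^d$ to the letters $\mathsf a$ of a finite alphabet. A two-letter word is a single edge whose endpoints carry the encodings of its letters. We use repeatedly that two finite families of vectors in a Euclidean space have the same Gram matrix if and only if an orthogonal map sends one to the other.

\subsection{Graph Neural Networks}

As in \cite{dbr}, we use the layers of \cite{morris}, here with sum aggregation: $h^{(0)}_v=\alpha_v$ and
\begin{equation}\label{eq:gnn}
h_v^{(t)}=\sigma\Big(W^{(t)}_{\rm upd}h_v^{(t-1)}+W^{(t)}_{\rm agg}\sum_{u\in\Nb_v}h_u^{(t-1)}+b^{(t)}\Big),\qquad t=1,\dots,T.
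\end{equation}
The first-layer matrices are $G=W^{(1)}_{\rm upd}$ and $H=W^{(1)}_{\rm agg}$, both in $\R^{h_1\times d}$. All other parameters are collected in $B$. Given $\rho>0$, define the \emph{lifted features} and the corresponding weight matrix by
\[
\phi_v=\phi_v(x)=\Big(\alpha_v,\ \sqrt\rho\sum_{u\in\Nb_v}\alpha_u\Big)\in\R^{2d},
\qquad W=\big[G,\ \rho^{-1/2}H\big].
\]
The first layer applies $\sigma$ to $z_v+b^{(1)}$, where $z_v=W\phi_v$. A \emph{GNN-type model} is any measurable real function of $B$, of $(V,E)$ and of $(z_v)_{v\in V}$. On a single edge with features $(u,v)$, these are the models $f(B,Gu+Hv,Hu+Gv)$ of \cite{dbr}.

The initialization is \emph{Gaussian with ratio $\rho$} if $B_0,G_0,H_0$ are independent and the entries of $G_0$ and $H_0$ are independent centered Gaussians with variances $s_0^2>0$ and $\rho s_0^2$, respectively. The entries of $W_0$ are then i.i.d. Schemes in which the variance depends only on the shape of the matrix, such as Xavier initialization, have $\rho=1$.

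\subsection{The Weisfeiler--Lehman test}

Given attributes $g=(g_v)_{v\in V}$ on a graph, define colors by
\[
c^{(0)}(v)=g_v,\qquad c^{(t+1)}(v)=\big(c^{(t)}(v),\lms c^{(t)}(u):u\in\Nb_v\rms\big),
\]
and let $\WL_t(g)=\lms c^{(t)}(v):v\in V\rms$. An equality $\WL_t(g)=\WL_t(g')$ between two attributed graphs implies the same equality at earlier rounds. It is preserved when one function is applied to all attributes.

A GNN-type model has \emph{depth $T$} if it depends only on $B$ and $\WL_{T-1}(z)$. By induction on the layers, this is the case for \eqref{eq:gnn} followed by any function of the multiset $\lms h^{(T)}_v:v\in V\rms$.

\subsection{Ratings and identity tasks}\label{sec:tasks}

A model is trained for $k$ steps on a finite dataset $D$. The objective is a function of the outputs on $D$, possibly plus a regularizer depending on $B$. Batches and step sizes are independent of the initialization. Where derivatives with respect to $(B,z)$ do not exist, any fixed measurable convention may be used. The output of the trained model on $x$ is the \emph{rating} $L(D,x)$, a random variable, and $\eqd$ denotes equality in distribution. The predicted label is $+1$ if $L(D,x)>0$ and $-1$ otherwise. We write $\sig(t)=1/(1+e^{-t})$.

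The next definitions adapt the templates of \cite{boix} to graphs. A \emph{pattern} $P$ is a graph whose nodes carry placeholders from $\{1,\dots,N\}$. An \emph{instance} of $P$ is obtained by substituting distinct, orthogonally encoded letters for the $N$ placeholders. An \emph{identity task} is a finitely supported distribution of pairs $(P,y)$ with $y\in\{\pm1\}$. To test a learner, we draw $(P,y)$ independently of training and substitute $N$ fixed letters that do not occur in $D$. The \emph{test error} $\err$ is the probability of a wrong prediction, over both this draw and the training.

Let $\alpha(P)$ and $\phi(P)$ be the features and lifted features obtained by encoding placeholder $i$ as the $i$th basis vector of $\R^N$. For fixed $T$ and $\rho$, define two equivalence relations:
\begin{align*}
P\sim P'&\iff \WL_T(\alpha(P))=\WL_T(\alpha(P'))\text{ after permuting the placeholders of }P',\\
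P\approx P'&\iff \WL_{T-1}(Q\phi(P))=\WL_{T-1}(\phi(P'))\text{ for some orthogonal }Q\in\R^{2N\times 2N}.
\end{align*}
The second can be checked by a finite search over the bijections between the two sets of lifted features that preserve inner products.

We call a task \emph{expressible} if $y$ is a function of the $\sim$-class of $P$. This is the usual 1--WL criterion \cite{morris,xu} for a depth-$T$ GNN with hand-picked weights to label all instances correctly. Learning turns out to be governed by $\approx$ instead. Set
\begin{equation}\label{eq:bayes}
q=q(P)=\Prob\big(y=1\mid \text{the $\approx$-class of }P\big),\qquad \err^*=\E\min\{q,1-q\}.
\end{equation}

\section{Theoretical analysis}\label{sec:theory}

In \S\ref{sec:cannot} we prove the invariance theorem and deduce that $\err\ge\err^*$. In \S\ref{sec:can} we show that SGD approaches $\err^*$, and we compare the relations $\sim$ and $\approx$.

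\subsection{What GNNs cannot learn: invariance under isometries}\label{sec:cannot}

Let $S_0\subseteq\R^d$ be a subspace containing all node features that occur in $D$. Unless stated otherwise, it is their span. Let $\Pi$ be the orthogonal projection of $\R^{2d}$ onto $S=S_0\times S_0$. We call training \emph{confined} if
\begin{equation}\label{eq:confined}
W_k=W_k\Pi+\gamma\,W_0(I-\Pi)
\end{equation}
for a scalar $\gamma$, and $(B_k,W_k\Pi,\gamma)$ is a measurable function of $(B_0,W_0\Pi)$, the batches and the step sizes. The observation that weights attached to unseen inputs receive no training signal goes back at least to \cite{marcus}. Orthogonal invariance was used to prove limits on learning in \cite{ng,blt}.

\begin{lemma}[Gradient methods are confined]\label{lem:confined}
SGD, with or without momentum and weight decay, is confined. If $S_0$ is spanned by coordinate vectors, so is Adam, with or without decoupled weight decay. Without weight decay, $\gamma=1$.
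\end{lemma}

\begin{proof}
On a training graph, $z_v=W\Pi\phi_v$. Hence the gradient of the objective with respect to $B$, and its gradients $g_v$ with respect to the $z_v$, depend only on $(B,W\Pi)$ and the batch. The gradients with respect to $G$ and $H$ are sums of matrices $g_v\alpha_u^\top$, so they vanish on $S_0^\perp$.

For SGD it follows that $B$ and the restrictions of $G$ and $H$ to $S_0$, together with their momentum buffers, obey a closed recursion. The restrictions of $G$ and $H$ to $S_0^\perp$ obey one and the same linear recursion with scalar coefficients, started with zero momentum. They therefore remain a common multiple of their initial values.

Adam acts entrywise, and its update vanishes on an entry whose gradient is always zero. The same argument thus applies when $S_0$ is a coordinate subspace.
\end{proof}

\begin{theorem}[Invariance of trained GNN-type models]\label{th:inv}
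Assume that training is confined. Let $Q\in\R^{2d\times2d}$ be orthogonal, fix $S$ pointwise, and satisfy $(B_0,W_0Q)\eqd(B_0,W_0)$; the last condition is automatic for Gaussian initialization with ratio $\rho$. Then $L(D,x)\eqd L(D,x')$ in each of the following cases:
\begin{itemize}
\item[(a)] $x$ and $x'$ have the same nodes and edges, and $Q\phi_v(x)=\phi_v(x')$ for all $v$;
\item[(b)] the model has depth $T$ and $\WL_{T-1}(Q\phi(x))=\WL_{T-1}(\phi(x'))$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $Q\Pi=\Pi Q=\Pi$. Run the training a second time from $(B_0,W_0Q)$, with the same batches and step sizes. Since $W_0Q\Pi=W_0\Pi$, both runs produce the same $(B_k,W_k\Pi,\gamma)$. By \eqref{eq:confined}, the second run ends with the matrix
\[
W_k\Pi+\gamma W_0Q(I-\Pi)=W_kQ.
\]
The two initializations have the same law, so $(B_k,W_kQ)\eqd(B_k,W_k)$ jointly.

The output on $x'$ with parameters $(B_k,W_k)$ equals the output on $x$ with parameters $(B_k,W_kQ)$. In case (a) this holds because the vectors $z_v$ coincide. In case (b), apply $W_k$ to all attributes in the assumed equality.
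\end{proof}

Theorem~3.1 of \cite{dbr} concerns a symmetric orthogonal matrix $T_2$ that fixes all training features. For a class of initializations that includes the Gaussian ones, it asserts that on a single edge
\begin{equation}\label{eq:old}
L(D,(u,v))\eqd L(D,(u,T_2v))
\end{equation}
for all $u,v$. The correct range of validity is the following.

\begin{corollary}[The exact condition on two-node graphs]\label{cor:twonode}
Let $T_2$ be as above, and consider plain SGD with Gaussian initialization. Then \eqref{eq:old} holds for every GNN-type model and every loss if and only if $\ip{u}{T_2v}=\ip uv$.

Moreover, suppose that the encoding is orthogonal and that $\mathsf Y,\mathsf Z$ do not occur in $D$. There is a smooth GNN of the form \eqref{eq:gnn} such that, for every loss and every $k$, $L(D,\mathsf{YY})=0$ and $L(D,\mathsf{YZ})<0$ almost surely.
\end{corollary}

\begin{proof}
Take for $S_0$ the fixed space of $T_2$, so that $T_2=-I$ on $S_0^\perp$. Let $u_-,v_-$ be the components of $u,v$ in $S_0^\perp$. The condition reads $\ip{u_-}{v_-}=0$.

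Replacing $v$ by $T_2v$ does not change the components of the lifted features in $S$. Their components in $S^\perp$ are $(u_-,\pm\sqrt\rho\,v_-)$ and $(\pm v_-,\sqrt\rho\,u_-)$, with one sign for each input. The norms do not depend on the sign, and the inner product is $\pm(1+\rho)\ip{u_-}{v_-}$. If it vanishes, Theorem~\ref{th:inv}(a) applies.

Conversely, take the model $|z_1-z_2|^2$ and a constant loss. The mean rating of $(u,v)$ is $h_1s_0^2(1+\rho)|u-v|^2$, so \eqref{eq:old} forces $\ip{u}{T_2v}=\ip uv$.

For the last claim, take one layer with $\sigma=\tanh$ and the readout $-|h^{(1)}_1-h^{(1)}_2|^2$. On $\mathsf{YY}$ the two states coincide. On $\mathsf{YZ}$, Lemma~\ref{lem:confined} gives $z_1-z_2=(G_0-H_0)(e_{\mathsf Y}-e_{\mathsf Z})$, which is almost surely nonzero.
\end{proof}

\begin{remark}[On Theorems 3.1 and 3.3 of \cite{dbr}]
The last example contradicts both statements. The final display in the proof of \cite[Theorem~3.1]{dbr} replaces $(G,H)$ by $(GT_2,HT_2)$ where these matrices multiply $v$, but keeps $(G,H)$ where they multiply $u$. Equality of the laws of $(G,H)$ and $(GT_2,HT_2)$ does not justify this step. The conclusion remains true when $T_2u=u$, by Theorem~\ref{th:inv}(a) with $Q=\operatorname{diag}(T_2,T_2)$. This covers the pair $\mathsf{AY},\mathsf{AZ}$, whose correct labels are equal.
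\end{remark}

\subsubsection{Application to identity effects}

\begin{theorem}[Lower bound on the test error]\label{th:lower}
Consider an identity task and a model of depth $T\ge1$, with Gaussian initialization of ratio $\rho$ and confined training on any dataset of orthogonally encoded graphs that avoids the test letters. Given the $\approx$-class of $P$, the rating of the test instance $x$ is independent of $y$. Moreover,
\begin{equation}\label{eq:sandwich}
\err^*\le\err\le\err^*+2\,\E\big|\sig(L(D,x))-q\big|.
\end{equation}
\end{theorem}

\begin{proof}
Let $P\approx P'$ through $Q$. Identify $\R^N$ with the span of the test letters, which is orthogonal to $S_0$, and extend $Q$ by the identity on the orthogonal complement of $\R^{2N}$. By Theorem~\ref{th:inv}(b), the test instances of $P$ and $P'$ have the same rating in distribution. This is the first claim.

It follows that $\err=\err^*+\E[\,|2q-1|\mathbf 1_F]$, where $F$ is the event that the prediction is the strictly less likely label of the class. On $F$, the number $\frac12$ lies between $q$ and $\sig(L(D,x))$. Hence $|2q-1|\le2|\sig(L(D,x))-q|$ on $F$.
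\end{proof}

We now construct an expressible task on which every GNN fails. For an integer $j\ge1$, let $\Gamma_j$ be the connected graph on $2j+8$ nodes made of
\begin{itemize}
\item two cliques $\{u_1,\dots,u_{j+1}\}$ and $\{u'_1,\dots,u'_{j+1}\}$;
\item two edges $w_1w_1'$ and $w_2w_2'$;
\item a node $o_1$ adjacent to $u_1,u_1',w_1,w_2'$, and a node $o_2$ adjacent to $u_1,u_2',w_1,w_1'$.
\end{itemize}
In the input $x_+$, the nodes $u_i,w_i$ carry $\mathsf Y$, the nodes $u_i',w_i'$ carry $\mathsf Z$, and $o_1,o_2$ carry a third letter $\mathsf X$. The input $x_-$ is obtained by exchanging $\mathsf Y$ and $\mathsf Z$ on $w_1,w_2,w_1',w_2'$. The common neighbors of $o_1$ and $o_2$ are $u_1$ and $w_1$. Their letters are identical in $x_+$ and different in $x_-$.

\begin{theorem}[An identity effect that no GNN can learn]\label{th:blind}
Consider any GNN-type model with an orthogonal encoding, Gaussian initialization of ratio $\rho$, and confined training on a dataset without the letters $\mathsf Y$ and $\mathsf Z$. The total variation distance between the laws of $L(D,x_+)$ and $L(D,x_-)$ is at most
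\[
\frac{|1-j\rho|}{1+j}\sqrt{\frac{h_1}{\rho}}.
\]
In particular, if $\rho=1/j$, then $L(D,x_+)\eqd L(D,x_-)$ at every width and depth.
\end{theorem}

\begin{proof}
Let $\mathbf u\in\R^V$ equal $1$ on the $u_i$, $-1$ on the $u_i'$ and $0$ elsewhere. Define $\mathbf w$ in the same way from the $w_i$ and $w'_i$. Both vectors sum to zero over the neighbors of $o_1$, and over those of $o_2$. Therefore $A\mathbf u=j\mathbf u$ and $A\mathbf w=-\mathbf w$.

Put $\delta=(e_{\mathsf Y}-e_{\mathsf Z})/2$. The features of $x_\pm$ are $\alpha^0_v+(\mathbf u_v\pm\mathbf w_v)\delta$, where $\alpha_v^0$ is orthogonal to $\delta$ and is the same in both inputs. Since $\delta\perp S_0$, equation \eqref{eq:confined} shows that after training
\[
z_v(x_\pm)=z_v^0+\gamma\big(\mathbf u_v\,(G_0+jH_0)\delta\ \pm\ \mathbf w_v\,(G_0-H_0)\delta\big).
\]
Here $(B_k,\gamma,z^0)$ depends on $G_0,H_0$ only through their restrictions to $\delta^\perp$. It is therefore independent of $(G_0\delta,H_0\delta)$.

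The $h_1$ pairs of corresponding coordinates of $(G_0+jH_0)\delta$ and $\pm(G_0-H_0)\delta$ are independent centered Gaussian pairs. Their variances do not depend on the sign, and their correlation is $\pm r$, where
\[
r=\frac{1-j\rho}{\sqrt{(1+j^2\rho)(1+\rho)}},\qquad \frac{r^2}{1-r^2}=\frac{(1-j\rho)^2}{\rho(1+j)^2}.
\]
The Kullback--Leibler divergence between these two Gaussian laws is $2h_1r^2/(1-r^2)$. Pinsker's inequality gives the stated bound for them, and the bound passes to the ratings.
\end{proof}

\subsection{What GNNs can learn: attaining the lower bound}\label{sec:can}

The \emph{reference network} is \eqref{eq:gnn} with $\sigma(t)=\max\{t,0\}$, width $h_1$ in the first layer and width $h$ in the others. It is followed by sum pooling and a readout with $m$ hidden units:
\begin{equation}\label{eq:ref}
p(x)=\sum_{v\in V}h_v^{(T)},\qquad f(x)=a^\top\sigma\big(Up(x)+b\big).
\end{equation}
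All entries are initialized independently, with $a_0=0$. Those of $W_0$ are standard Gaussian. The other weight matrices have centered Gaussian entries with variance $2$ divided by their number of columns, and all biases are centered Gaussian with variance $\beta^2$. \emph{All} parameters are trained by plain SGD, with the common step size $\eta/m$, on the batch average of $\ell(yf(x))$. Here $\ell(t)=\log(1+e^{-t})$ is the cross-entropy loss, and $\sigma'(0)=0$.

We need two lemmas, both built on standard ideas. For a standard Gaussian vector $(g,g_0)$, set
\[
k_\beta(\psi,\psi')=\E\big[\sigma(\ip g\psi+\beta g_0)\,\sigma(\ip g{\psi'}+\beta g_0)\big].
\]
With $r=(|\psi|^2+\beta^2)^{1/2}$ and $r'=(|\psi'|^2+\beta^2)^{1/2}$, the arc-cosine formula \cite{cho} reads
\begin{equation}\label{eq:arccos}
k_\beta(\psi,\psi')=\frac{rr'}2\,\kappa\Big(\frac{\ip\psi{\psi'}+\beta^2}{rr'}\Big),\qquad
\kappa(t)=\frac t2+\frac{\sqrt{1-t^2}+t\arcsin t}{\pi}.
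\end{equation}

\begin{lemma}[Wide random layers]\label{lem:wide}
Let $\psi_1,\dots,\psi_r$ be vectors and let $K=(k_\beta(\psi_i,\psi_j))_{i,j}$.
\begin{itemize}
\item[(a)] If $\beta>0$, then $K$ determines the Gram matrix of the $\psi_i$. If the $\psi_i$ are also distinct, then $K$ is positive definite.
\item[(b)] Suppose that, as $h\to\infty$, the Gram matrix of random vectors $\psi_i^h$ converges in probability to that of the $\psi_i$. Let $\xi_i\in\R^h$ list the values of $\sigma(\ip g{\psi_i^h}+\beta g_0)$ for $h$ independent copies of $(g,g_0)$, independent of the $\psi_i^h$. Then $\ip{\xi_i}{\xi_j}/h\to K_{ij}$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:arccos}, the diagonal of $K$ gives the norms. The other entries then give the inner products, because $\kappa$ is strictly increasing. If the $\psi_i$ are distinct, the vectors $(\psi_i,\beta)$ are pairwise nonparallel. The functions $(g,g_0)\mapsto\sigma(\ip g{\psi_i}+\beta g_0)$ thus fail to be differentiable exactly on pairwise distinct hyperplanes, so they are linearly independent.

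(b) Given the $\psi^h_i$, the quantity is an average of $h$ i.i.d.\ terms. Their mean is $k_\beta(\psi_i^h,\psi_j^h)$, and their variance is bounded by a continuous function of the Gram matrix. Apply Chebyshev's inequality and the continuity of \eqref{eq:arccos}.
\end{proof}

The second lemma is a form of lazy training \cite{chizat}. Let $\Phi(x)=m^{-1/2}\sigma(Up(x)+b)$, evaluated at the initial parameters. Let $\hat\theta_i\in\R^m$ be the SGD iterates of the linear model $\ip\theta{\Phi(x)}$, started at $0$, with step size $\eta$ and with the same loss and batches as the reference network.

\begin{lemma}[Wide readouts]\label{lem:lazy}
Fix $\beta\ge0$, $D$, $k$, $\eta$, $h_1$, $h$ and an input $x$. Then $L(D,x)-\ip{\hat\theta_k}{\Phi(x)}\to0$ in probability as $m\to\infty$.
\end{lemma}

\begin{proof}
Let $\omega$ collect the parameters of the layers \eqref{eq:gnn}, and put $\tilde U=[U,b]$ and $\theta=\sqrt m\,a$. Condition on $\omega_0$ and on the batches. With probability tending to one, $\|\tilde U_0\|_F\le C\sqrt m$ for a constant $C$. On this event we show by induction on $i\le k$ that
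\[
|\theta_i|=O(1),\qquad |\omega_i-\omega_0|+\|\tilde U_i-\tilde U_0\|_F+|\theta_i-\hat\theta_i|=O(1/m).
\]
This is clear for $i=0$. Assume it for $i$. Only finitely many inputs are involved. For each of them, $p$ is Lipschitz in $\omega$ on bounded sets, and its backpropagated Jacobian is bounded there. Hence the feature map $\Phi_i$ at step $i$ satisfies $|\Phi_i-\Phi|=O(1/m)$ and $|\Phi_i|=O(1)$ on these inputs.

Since $|\ell'|\le1$, the gradient in $\tilde U$ has norm $O(|a_i|)=O(m^{-1/2})$. The gradient in $\omega$ has norm $O(\|\tilde U_i\|_F|a_i|)=O(1)$. Both are multiplied by $\eta/m$. The increment of $\theta$ is the batch average of $-\eta\,y\,\ell'(y\ip{\theta_i}{\Phi_i})\Phi_i$. It is $O(1)$ and, as $\ell'$ is Lipschitz, it differs from the increment of $\hat\theta$ by $O(1/m)$. This closes the induction, and the claim follows from $L(D,x)=\ip{\theta_k}{\Phi_k(x)}$.
\end{proof}

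Given an identity task, let $D$ consist of its labeled instances over $n\ge N$ training letters. Each element of each batch is drawn independently, by sampling $(P,y)$ from the task and substituting uniformly random distinct training letters. The batch size is arbitrary and fixed.

\begin{theorem}[SGD attains the lower bound]\label{th:upper}
Fix an identity task, $T\ge2$, $\rho>0$, $\beta>0$ and $\varepsilon>0$. Train the reference network for $k$ steps with $\eta=\tau/k$. If $h_1$, $h$, $\tau$, $\min\{k,n\}$ and $m$ are chosen large enough, in this order, then the test instance $x$ satisfies
\[
\E\big|\sig(L(D,x))-q\big|\le\varepsilon,\qquad\text{and hence}\qquad \err\le\err^*+2\varepsilon .
\]
\end{theorem}

\begin{proof}
Let $\mathcal H=\E[-q\log q-(1-q)\log(1-q)]$ and $\varepsilon'=\varepsilon^2/16$. By truncating $\log(q/(1-q))$, choose a real function $\lambda(P)$, constant on $\approx$-classes, such that $\E\,\ell(y\lambda(P))\le\mathcal H+\varepsilon'$. Put $M=\max|\lambda|$. All patterns below lie in the support of the task.

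\paragraph{Step 1: the first layer separates the classes.}
Let $\psi_1,\dots,\psi_r$ be the distinct lifted features of $P$. Write $\phi_v=\psi_{\iota(v)}$ and $K^P=(k_\beta(\psi_i,\psi_j))_{i,j}$. Consider the compact set
\[
\mathcal C_P=\big\{\xi\in(\R^{h_1})^r:\ |\ip{\xi_i}{\xi_j}/h_1-K^P_{ij}|\le\delta\text{ for all }i,j\big\}.
\]
We fix $\delta>0$, independently of $h_1$, so that two conditions hold. First, $r\delta$ is smaller than the least eigenvalue of $K^P$ for every $P$. This is possible by Lemma~\ref{lem:wide}(a), and it makes each $\xi\in\mathcal C_P$ a linearly independent family. Second, any two distinct numbers among the entries of all the matrices $K^P$ differ by more than $2\delta$.

Call an instance of $P$ \emph{typical} if its initial first-layer states are $h_v^{(1)}=\xi_{\iota(v)}$ with $\xi\in\mathcal C_P$. By Lemma~\ref{lem:wide}(b), for large $h_1$ an instance is atypical with probability at most $\varepsilon'/(M+1)$. Fix such an $h_1$.

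The second layer receives the attributes $\zeta_v=(\xi_{\iota(v)},\sum_{u\in\Nb_v}\xi_{\iota(u)})$. We claim that
\begin{equation}\label{eq:sep}
P\not\approx P',\quad \xi\in\mathcal C_P,\quad \xi'\in\mathcal C_{P'}\quad\Longrightarrow\quad \WL_{T-2}(\zeta)\ne\WL_{T-2}(\zeta').
\end{equation}
Suppose that equality holds. Comparing first components shows that $\xi$ and $\xi'$ consist of the same vectors, so after reindexing $\xi_i=\xi_i'$ for all $i$. The choice of $\delta$ gives $K^P=K^{P'}$. By Lemma~\ref{lem:wide}(a), there is an orthogonal $Q$ with $Q\psi_i=\psi_i'$ for all $i$.

By linear independence, a sum of vectors $\xi_i$ determines the multiset of its terms. Thus $\zeta_v$ determines, by the same rule in both graphs, the color of $v$ after one round started from the attributes $\xi_{\iota(v)}$. These attributes therefore have the same $\WL_{T-1}$ in both graphs. Applying the map $\xi_i\mapsto\psi_i'$ gives $\WL_{T-1}(Q\phi(P))=\WL_{T-1}(\phi(P'))$. Hence $P\approx P'$, which proves \eqref{eq:sep}.

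\paragraph{Step 2: the other layers preserve the separation.}
Let $p_P(\xi)$ be the pooled vector that the initial layers $2,\dots,T$ compute from the first-layer states $\xi$. Fix $P\not\approx P'$ and $(\xi,\xi')\in\mathcal C_P\times\mathcal C_{P'}$, and consider the disjoint union of the two graphs with the attributes $\zeta,\zeta'$.

We show by induction on $t\in\{2,\dots,T\}$ that, as $h\to\infty$, the Gram matrix of the vectors $h_v^{(t)}/\sqrt h$ converges in probability to that of deterministic vectors $e_v^{(t)}$ with the following property: $e_v^{(t)}$ depends only on the color $c^{(t-2)}(v)$, and the vectors of distinct colors are linearly independent. For $t=2$, apply Lemma~\ref{lem:wide} to the inputs $\sqrt{2/h_1}\,\zeta_v$. If the property holds for $t$, then the vectors $\sqrt2\,(e^{(t)}_v,\sum_{u\in\Nb_v}e_u^{(t)})$ of two nodes coincide exactly when their colors $c^{(t-1)}$ do. Lemma~\ref{lem:wide} then gives the property for $t+1$.

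Together with \eqref{eq:sep}, this shows that
\[
d_h(\xi,\xi'):=|p_P(\xi)-p_{P'}(\xi')|/\sqrt h
\]
converges in probability to a number $d(\xi,\xi')>0$.

An $n_1\times n_2$ standard Gaussian matrix has operator norm $O(\sqrt{n_1}+\sqrt{n_2})$ with probability tending to one as $n_1\to\infty$ \cite[Theorem~4.4.5]{vershynin}. So the matrices of layer $2$ have norm $O(\sqrt h)$ and the later ones have norm $O(1)$. With probability tending to one, $d_h$ is therefore $C$-Lipschitz, for a deterministic $C$ independent of $h$. Cover $\mathcal C_P\times\mathcal C_{P'}$ by finitely many open balls, each with a center $(\xi,\xi')$ in this set and radius $d(\xi,\xi')/(4C)$. With probability tending to one, $d_h>d/2$ at all the centers, and then $d_h>0$ on the whole set.

Let $\mathcal S$ be the event that the compact sets $p_P(\mathcal C_P)$ and $p_{P'}(\mathcal C_{P'})$ are disjoint whenever $P\not\approx P'$. We have shown that $\Prob(\mathcal S)\ge1-\varepsilon'$ for all large $h$. Fix such an $h$.

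\paragraph{Step 3: the readout can fit the classes.}
For the labeled test instance $(x,y)$, define
\[
R(\theta)=\E\big[\ell(y\ip\theta{\Phi(x)})\mid B_0\big],\qquad
J_\tau=\inf_{\theta\in\R^m}\Big\{R(\theta)+\frac{|\theta|^2}{2\tau}\Big\}\le\log2 .
\]
The expectation in $R$ is over $(P,y)$ and $W_0$. We claim that
\begin{equation}\label{eq:J}
\limsup_{\tau\to\infty}\ \limsup_{m\to\infty}\ \E J_\tau\le\mathcal H+3\varepsilon'.
\end{equation}

Condition on the initial values of $b^{(1)}$ and of the layers $2,\dots,T$. Let $\nu$ be the conditional law of the initial pooled vector $p=p(x)$, which has a finite second moment. On $\mathcal S$, define $g=\lambda(P)$ on each set $p_P(\mathcal C_P)$, and $g=0$ elsewhere. The conditional mean of $\ell(yg(p))$ is at most $\mathcal H+\varepsilon'$ plus $M+1$ times the conditional probability that $x$ is atypical.

Let $(w,w_0)$ be distributed as a row of $[U_0,b_0]$. For bounded measurable $c$, put
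\[
g_c(p)=\E_{w,w_0}\big[c(w,w_0)\,\sigma(\ip wp+w_0)\big].
\]
These functions form a dense subspace of $L^2(\nu)$, by the argument of \cite{cybenko}. Indeed, let $\chi\in L^2(\nu)$ be orthogonal to all of them. Then $\int\chi(p)\sigma(\ip wp+w_0)\,d\nu(p)=0$ for almost all $(w,w_0)$, and by continuity for all. Taking right derivatives in $w_0$ shows that the finite signed measure $\chi\nu$ vanishes on half-spaces. Its Fourier transform thus vanishes, and $\chi=0$.

Given $c$, let $\theta_i$ be $m^{-1/2}$ times the value of $c$ at the $i$th row of $[U_0,b_0]$, as in \cite{rahimi}. Then $|\theta|\le\|c\|_\infty$, and $\ip\theta{\Phi(x)}$ is an empirical mean converging to $g_c(p)$ in $L^2$. Since $\ell$ is $1$-Lipschitz, the upper limit in $m$ of the conditional mean of $J_\tau$ is at most the conditional mean of $\ell(yg_c(p))$ plus $\|c\|_\infty^2/(2\tau)$.

On $\mathcal S$, let $\tau\to\infty$ and then $g_c\to g$. Off $\mathcal S$, use $J_\tau<1$. As $J_\tau$ is bounded, the reverse Fatou lemma removes the conditioning and gives \eqref{eq:J}. Fix $\tau$ large enough that $\limsup_m\E J_\tau\le\mathcal H+4\varepsilon'$.

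\paragraph{Step 4: gradient descent on $R$.}
Put $\Lambda=\E[|\Phi(x)|^2\mid B_0]$. Its mean $\bar\Lambda$ is finite and does not depend on $m$, $n$ or $k$. The function $R$ is convex, with a $(\Lambda/4)$-Lipschitz gradient. Let $\bar\theta_0=0$ and $\bar\theta_{i+1}=\bar\theta_i-\eta\nabla R(\bar\theta_i)$. If $\eta\Lambda\le4$, then $R(\bar\theta_i)$ is nonincreasing, and for every $\theta$ we have the usual inequality
\[
R(\bar\theta_{i+1})\le R(\theta)+\frac{|\bar\theta_i-\theta|^2-|\bar\theta_{i+1}-\theta|^2}{2\eta}.
\]
Summing over $i$ gives $R(\bar\theta_k)\le J_\tau$.

For fixed $B_0$ and $\theta$, the map $x\mapsto\ip\theta{\Phi(x)}$ is an untrained model of depth $T$. By Theorem~\ref{th:lower}, its value is independent of $y$ given the class. Hence $R(\theta)-\mathcal H$ is the mean Kullback--Leibler divergence between the Bernoulli laws with parameters $q$ and $\sig\ip\theta{\Phi(x)}$. In particular, $J_\tau\ge\mathcal H$. Pinsker's inequality, together with Markov's inequality for the event $\eta\Lambda>4$, yields
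\begin{equation}\label{eq:pop}
\E\big(\sig\ip{\bar\theta_k}{\Phi(x)}-q\big)^2\le\frac{\E J_\tau-\mathcal H}{2}+\frac{\tau\bar\Lambda}{4k}.
\end{equation}

\paragraph{Step 5: finitely many letters and random batches.}
Given $(B_0,W_0)$, let $R_n(\theta)$ and $\Lambda_n$ be the means of $\ell(y\ip\theta\Phi)$ and $|\Phi|^2$ over one training draw. Let $\tilde\theta_i$ be the gradient descent iterates for $R_n$, started at $0$ with step size $\eta$. In the next three displays, expectations are conditional on $B_0$.

The pairs $(G_0e_{\mathsf a},H_0e_{\mathsf a})$ are i.i.d.\ over the letters $\mathsf a$. Thus $R_n$ and $\Lambda_n$ have conditional means $R$ and $\Lambda$, and instances with disjoint letters have independent features. Two independent substitutions share a letter with probability at most $N^2/n$. Expanding the variance, and bounding the covariances of overlapping instances by the Cauchy--Schwarz inequality, we get
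\begin{equation}\label{eq:ustat}
\E|\nabla R_n(\theta)-\nabla R(\theta)|^2\le N^2\Lambda/n\qquad\text{for each fixed }\theta.
\end{equation}

On the event $\mathcal E=\{\eta\Lambda_n\le4\}$, the map $\theta\mapsto\theta-\eta\nabla R_n(\theta)$ is nonexpansive, since $R_n$ is convex with a $(\Lambda_n/4)$-Lipschitz gradient. Step $i$ then increases $|\tilde\theta-\bar\theta|$ by at most $\eta|\nabla R_n(\bar\theta_i)-\nabla R(\bar\theta_i)|$. As $\bar\theta_i$ depends only on $B_0$, \eqref{eq:ustat} gives
\[
\E\big[\mathbf 1_{\mathcal E}|\tilde\theta_k-\bar\theta_k|\big]\le\tau N\sqrt{\Lambda/n}.
\]
A step of $\hat\theta$ is the same nonexpansive map plus a conditionally centered error with second moment at most $\eta^2\Lambda_n$. Therefore
\[
\E\big[\mathbf 1_{\mathcal E}|\hat\theta_k-\tilde\theta_k|^2\big]\le k\eta^2\Lambda=\tau^2\Lambda/k.
\]

The test letters are not training letters, so $\Phi(x)$ is independent of $(\hat\theta_k,\mathcal E)$ given $B_0$. The function $\sig$ is $\frac14$-Lipschitz, and $\Prob(\mathcal E^c)\le\tau\bar\Lambda/(4k)$. Removing the conditioning, we obtain
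\begin{equation}\label{eq:sgd}
\E\big|\sig\ip{\hat\theta_k}{\Phi(x)}-\sig\ip{\bar\theta_k}{\Phi(x)}\big|\le\frac{\tau\bar\Lambda}4\Big(\frac1{\sqrt k}+\frac N{\sqrt n}+\frac1k\Big).
\end{equation}

For large $\min\{k,n\}$, the right-hand side of \eqref{eq:sgd} is at most $\varepsilon/4$, and the upper limit in $m$ of that of \eqref{eq:pop} is at most $\varepsilon^2/4$. Lemma~\ref{lem:lazy} now gives
\[
\limsup_{m\to\infty}\E|\sig(L(D,x))-q|\le3\varepsilon/4 .
\]
This proves the first claim, and \eqref{eq:sandwich} gives the second.
\end{proof}

Call a task \emph{learnable} if the infimum of the test error over the learners of Theorem~\ref{th:lower} is zero.

\begin{corollary}[The exact generalization limit]\label{cor:exact}
Fix $T\ge2$ and $\rho>0$.
\begin{itemize}
\item[(a)] For every identity task, the infimum of the test error over the learners of Theorem~\ref{th:lower} equals $\err^*$. In particular, a task is learnable if and only if $y$ is a function of the $\approx$-class of $P$.
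\item[(b)] Every expressible task is learnable if and only if $1/\rho$ is not an integer.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) combines Theorems~\ref{th:lower} and~\ref{th:upper}. For (b) we treat the two cases in turn.

\paragraph{The case $\rho=1/j$.}
Give the patterns of $x_+$ and $x_-$ on $\Gamma_j$ opposite labels and equal probability. By Theorem~\ref{th:blind}, every learner has test error $\frac12$.

This task is expressible. In both inputs, $\mathsf X$ is the only letter used exactly twice, so a renaming that makes their $\WL_T$ equal must fix $\mathsf X$. After one round, the colors identify the two nodes that have two neighbors labeled $\mathsf X$. These nodes carry equal letters in $x_+$ and different letters in $x_-$. Hence no such renaming exists.

\paragraph{The case where $1/\rho$ is not an integer.}
By (a), it suffices to show that $P\approx P'$ implies $P\sim P'$. Let $Q$ witness $P\approx P'$, and let $v\mapsto v'$ be a bijection of the nodes that matches the colors after $T-1\ge1$ rounds. Then $Q\phi_v=\phi_{v'}$, so $\ip{\phi_v}{\phi_w}=\ip{\phi_{v'}}{\phi_{w'}}$. By the definition of the lifted features,
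\[
\ip{\alpha_v}{\alpha_w}-\ip{\alpha_{v'}}{\alpha_{w'}}\in\{-1,0,1\}\cap\rho\mathbb Z=\{0\}.
\]
After permuting the placeholders of $P'$, and composing $Q$ with the induced orthogonal map, we may thus assume that $\alpha_{v'}=\alpha_v$ for all $v$. The first block of $Q\phi_u$ is then $\alpha_u$ for every $u$.

The colors of $v$ and $v'$ agree after one round, so $\lms Q\phi_u:u\in\Nb_v\rms=\lms\phi_w:w\in\Nb_{v'}\rms$. Comparing first blocks shows that $v$ and $v'$ have the same multiset of neighboring placeholders. Hence $\phi_v=\phi_{v'}=Q\phi_v$, and so $\WL_{T-1}(\phi(P))=\WL_{T-1}(\phi(P'))$. Finally, $\phi_v$ determines the color of $v$ after one round started from $\alpha$. It follows that $\WL_T(\alpha(P))=\WL_T(\alpha(P'))$.
\end{proof}

\begin{remark}[On the scope of Corollary~\ref{cor:exact}]
Starting from $\rho=1$, doubling the initial variance of $H$ removes the gap between expressible and learnable tasks, whereas doubling that of $G$ does not. The gap is not confined to exact equality: by Theorem~\ref{th:blind}, for fixed $j$ and $\rho$ near $1/j$, distinguishing $x_+$ from $x_-$ requires a first-layer width of order at least $(1-j\rho)^{-2}$. The lower bounds hold at every width and training time. The upper bound is asymptotic. It gives no explicit widths, and it works in a regime where the message-passing weights move little.
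\end{remark}

\section{Case study: two-letter words}\label{sec:words}

The two lifted features of $\mathsf{YY}$ coincide, while those of $\mathsf{YZ}$ are orthogonal. The two patterns are therefore inequivalent, and the task is learnable by Corollary~\ref{cor:exact}. That result does not say how many training letters are needed. We now compute this number for a network with a single message-passing layer.

We use the implicit bias theorem of Soudry et al.\ \cite[Theorem~3]{soudry} in the following form. Take finitely many labeled vectors of norm at most $2$ that are strictly separated by a hyperplane through the origin. Then gradient descent on their mean cross-entropy loss, with step size in $(0,1]$, converges in direction to the maximum-margin separator.

\begin{theorem}[Five training letters suffice, four do not]\label{th:words}
Consider an orthogonally encoded alphabet with $n\ge2$ training letters and at least two further letters $\mathsf Y,\mathsf Z$. Let $D$ consist of the $n^2$ words on the training letters, labeled $+1$ exactly when their letters are identical. Train the reference network with $T=1$, $\rho=1$, $\beta=0$, full batches and $\eta\in(0,1]$. For every sufficiently large $k$, the following holds with probability tending to one as $m\to\infty$ and then $h_1\to\infty$:
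\begin{itemize}
\item[(a)] if $n\ge5$, every two-letter word on the whole alphabet is classified correctly;
\item[(b)] if $n\le4$, the word $\mathsf{YZ}$ is misclassified.
\end{itemize}
In particular, training on $\mathsf A,\dots,\mathsf X$ yields the correct label for all $676$ words of the English alphabet.
\end{theorem}

\begin{proof}
We first compute the limiting features. Let $\delta_{ac}$ be the Kronecker symbol. The lifted features $(e_a,e_b)$ and $(e_c,e_d)$ have squared norm $2$ and inner product $\delta_{ac}+\delta_{bd}$. By Lemma~\ref{lem:wide}(b), $\ip{p(ab)}{p(cd)}/h_1\to4J(ab,cd)$ at initialization, where
\[
J(ab,cd)=\tfrac12\,\kappa\big(\tfrac{\delta_{ac}+\delta_{bd}}2\big)+\tfrac12\,\kappa\big(\tfrac{\delta_{ad}+\delta_{bc}}2\big).
\]
Applying the lemma to the readout gives $\ip{\Phi(x)}{\Phi(x')}\to4K(x,x')$ in the iterated limit, with
\[
K(x,x')=\sqrt{J(x,x)J(x',x')}\ \kappa\bigg(\frac{J(x,x')}{\sqrt{J(x,x)J(x',x')}}\bigg).
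\]
This kernel ignores the order of the letters in a word. For distinct $a,b,c,d$, its values are as follows, with error below $2\cdot10^{-6}$:
\begin{center}
\begin{tabular}{ccccccc}
$K_1$&$K_2$&$K_3$&$K_4$&$K_5$&$K_6$&$K_7$\\
$(aa,aa)$&$(aa,bb)$&$(aa,ab)$&$(aa,bc)$&$(ab,ab)$&$(ab,ac)$&$(ab,cd)$\\ \hline
$1$&$0.493731$&$0.639832$&$0.437715$&$0.659155$&$0.496104$&$0.393947$
\end{tabular}
\end{center}
Choose vectors $\Psi(x)$, one for each word, with Gram matrix $K$. For fixed $k$, the outputs of gradient descent on a linear model started at $0$ are continuous functions of the Gram matrix of its features. By Lemma~\ref{lem:lazy}, the ratings thus converge in probability to the outputs of gradient descent with the features $2\Psi(x)$. By the implicit bias theorem, it suffices to show that the training words are separable and that the maximum-margin separator has the claimed signs, strictly.

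Let $\mu_+$ and $\mu_-$ be the means of $\Psi$ over the positive and the negative training words. Counting shared letters gives
\begin{align*}
M_{++}&:=|\mu_+|^2=K_2+\frac{K_1-K_2}n,\\
M_{+-}&:=\ip{\mu_+}{\mu_-}=K_4+\frac{2(K_3-K_4)}n,\\
M_{--}&:=|\mu_-|^2=K_7+\frac{4(K_6-K_7)}n+\frac{2(K_5-2K_6+K_7)}{n(n-1)}.
\end{align*}
Put $c_+=M_{--}+M_{+-}>0$ and $c_-=M_{++}+M_{+-}>0$. Define $\theta^\circ=c_+\mu_+-c_-\mu_-$ and $s(x)=\ip{\theta^\circ}{\Psi(x)}$. From the table,
\begin{align}
s(\mathsf{YY})&=c_+K_2-c_-K_4\simeq\phantom{-}0.00291+\frac{0.00279}n+\frac{0.06013}{n(n-1)},\label{eq:YY}\\
s(\mathsf{YZ})&=c_+K_4-c_-K_7\simeq-0.00291-\frac{0.00289}n+\frac{0.05331}{n(n-1)},\label{eq:YZ}
\end{align}
where the dependence on $n$ is exact and each coefficient is correct to within $10^{-4}$. In particular, $s(\mathsf{YY})>0$ and $\theta^\circ\ne0$.

By symmetry, $s$ is constant on each class of training words. Its two values are $\ip{\theta^\circ}{\mu_\pm}=\pm\Delta$, where $\Delta=M_{++}M_{--}-M_{+-}^2$. Since $|\theta^\circ|^2=(c_++c_-)\Delta$, we have $\Delta>0$. Thus $\theta^\circ/\Delta$ has margin exactly $1$ on every training word, and it is a positive combination of the vectors $y\Psi(x)$. By the Karush--Kuhn--Tucker conditions, it is the maximum-margin separator.

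By \eqref{eq:YZ}, $s(\mathsf{YZ})$ is negative for $n\ge5$ and positive for $n\in\{2,3,4\}$. Formulas \eqref{eq:YY} and \eqref{eq:YZ} apply to all words on unseen letters. It remains to treat words with one training letter $a$, for which
\[
s(a\mathsf Y)=s(\mathsf{YZ})+\frac{c_+(K_3-K_4)-2c_-(K_6-K_7)}n.
\]
The table gives $0<K_3-K_4<2(K_6-K_7)$ and
\[
c_--c_+=M_{++}-M_{--}>0.099-\frac{0.122}{n(n-1)}>0 .
\]
Hence $s(a\mathsf Y)<s(\mathsf{YZ})$, which completes the proof.
\end{proof}

The experiments of \cite{dbr} on this task, which show poor generalization, use readouts without a hidden layer. For one layer with sum pooling, such readouts provably fail.

\begin{proposition}[One layer with an affine readout]\label{prop:affine}
Consider \eqref{eq:gnn} with $T=1$, any activation and any width, followed by sum pooling and an affine readout. Assume an orthogonal encoding, Gaussian initialization, and confined training without the letters $\mathsf Y,\mathsf Z$. Then the average of the error probabilities on $\mathsf{YY}$ and $\mathsf{YZ}$ is at least $3/8$.
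\end{proposition}

\begin{proof}
The rating has the form $F(z_1)+F(z_2)$, where $F$ depends only on $B_k$. Condition on $(B_k,\gamma)$, which is independent of $W_0(I-\Pi)$. On both words, $z_v=\gamma W_0\phi_v$. The lifted features of $\mathsf{YZ}$ are orthogonal and have the same norm as the common lifted feature of $\mathsf{YY}$. So the ratings of $\mathsf{YY}$ and $\mathsf{YZ}$ are distributed as $2X$ and $X+X'$, with $X,X'$ i.i.d. If $r=\Prob(X>0)$, the average conditional error is at least $(1-r+r^2)/2\ge3/8$.
\end{proof}

\section{Conclusions}\label{sec:concl}

On unseen letters, a GNN with Gaussian initialization perceives the lifted features only up to an isometry. We have shown that this loss of information determines its best possible error on identity tasks at every depth $T\ge2$. It does not prevent the learning of identical two-letter words, contrary to the statement in \cite{dbr}. It does prevent the learning of other expressible rules, precisely when $1/\rho$ is an integer.

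Several questions remain. Theorem~\ref{th:upper} gives no rates, and it would be useful to know how the widths and the number of training letters must grow with the size of the patterns. The exceptional ratios rely on rotational invariance, and we do not know the exact limit under uniform initialization. The performance of deeper networks with affine readouts is also open, as is a counterpart of Corollary~\ref{cor:exact} for nonorthogonal encodings.

\end{document}
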